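# Alternating Linearization without Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Kiwiel, Rosa and Ruszczyński proved that their alternating linearization method minimizes a sum $h+f$ of closed proper convex functions on $\mathbb R^n$ when $f$ is finite everywhere. We show that the same method converges if $f$ is only finite and continuous on the domain of $h$. With one more trial point per iteration and bounded prox coefficients, it converges for every feasible pair $(h,f)$, provided that a relative interior point of the feasible set and the projection onto its affine hull are available. In both cases the iterates converge to a solution whenever one exists, even if the problem has no Lagrange multipliers or has a duality gap. For solvable semialgebraic problems and a constant prox coefficient, the error is bounded by a negative power of the iteration count. We also prove that no deterministic method based only on proximal mappings and subgradients has this convergence property, and that for general pairs function values do not suffice when the affine hull is unknown.

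**Key words.** Convex programming, decomposition, proximal point methods, operator splitting, constraint qualifications, duality gap.

## 1 Introduction

We study the problem

$$\text{minimize}\quad F(x):=h(x)+f(x),\tag{1.1}$$

where $h,f:\mathcal H\to(-\infty,+\infty]$ are closed proper convex functions on a real Hilbert space and $\operatorname{dom}F\neq\emptyset$. The main case is $\mathcal H=\mathbb R^n$.

The alternating linearization method of Kiwiel, Rosa and Ruszczyński [KRR95] approximates the proximal point algorithm [Roc76] by solving in turn

$$\min\Big\{h(x)+\tilde f^k(x)+\frac{\rho_k}{2}|x-x^k|^2\Big\}\quad\text{and}\quad\min\Big\{\tilde h^k(x)+f(x)+\frac{\rho_{k+1}}{2}|x-x^{k+1}|^2\Big\},\tag{1.2}$$

where $\tilde f^k$ and $\tilde h^k$ are affine minorants of $f$ and $h$. The center $x^k$ moves only when a descent test is passed. Their main result [KRR95, Thm 4.8] says that $F(x^k)\downarrow\inf F$ and that $\{x^k\}$ converges to a minimizer if there is one. It assumes that $f$ is finite on all of $\mathbb R^n$, a limitation that the authors point out.

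That assumption bounds the subgradients used in their proof. It also gives every minimizer $\hat x$ a *multiplier*, that is, a vector $g$ such that

$$g\in\partial f(\hat x),\qquad -g\in\partial h(\hat x).\tag{1.3}$$

Simple problems may have no multipliers.

**Example 1.1.** Let $f(x)=\sum_i x_i\ln x_i$ on $\mathbb R^n_+$, and let $h$ be the indicator of $\{x\ge0: Ax=b\}$. If the constraints force some coordinate to vanish, then $\partial f$ is empty at every feasible point.

**Example 1.2.** Let $f(x)=\max\{-1,-\sqrt{x_1x_2}\}$ on $\mathbb R^2_+$, and let $h$ be the indicator of $\{0\}\times\mathbb R_+$. Then $\min F=0$, while the Fenchel dual has value $-1$.

Later variants of the method assume finite-valued functions [DLR17], smoothness [GMS13], or an oracle that linearizes $f$ at points of $\operatorname{dom}h$ [Kiw11]. Operator splitting methods admit extended-valued functions, but their classical convergence theorems assume (1.3) [LiM79, EcB92]. Without multipliers, weaker conclusions are known. Ryu, Liu and Yin [RLY19] obtain asymptotic optimality of the values in the Douglas–Rachford method under strong duality. Malitsky [Mal17] obtains optimality of accumulation points for linearly constrained problems with a bounded solution set. The closest results concern Dykstra's algorithm, which computes a *single* proximal point of $F$ with no constraint qualification [BoD86, BaC08]. Pang [Pan17] combines it with an approximate proximal point method.

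The difficulty is to decide when an approximate proximal point is good enough. We show that the descent test can decide this, whereas proximal mappings alone cannot.

1. The unmodified method converges in $\mathbb R^n$ if $f$ is finite and continuous on $\operatorname{dom}h$. This covers both examples.
2. A small modification, with bounded prox coefficients, converges for all feasible pairs $(h,f)$ in $\mathbb R^n$. It needs a relative interior point of $\operatorname{dom}F$ and the projection onto the affine hull of $\operatorname{dom}F$.
3. No deterministic method using only proximal mappings and subgradients converges on all problems of item 1, even in $\mathbb R^2$. This includes all resolvent splitting schemes, with any stepsizes, averaging or momentum.
4. No deterministic method that also uses function values converges on all problems of item 2 if the affine hull is withheld.

Items 1 and 2 form Theorem 4.7, which contains [KRR95, Thm 4.8]. With bounded prox coefficients they extend to Hilbert spaces, where convergence is weak and the relative interior point of item 2 must be assumed to exist. Items 3 and 4 form Theorem 6.2.

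In §2 we analyze the proximal step. The method is stated in §3 and its convergence is established in §4. In §5 we derive a polynomial rate, with a problem-dependent exponent, for solvable semialgebraic problems and a constant prox coefficient. The impossibility results are in §6.

## 2 Proximal step without multipliers

Fix $\bar x\in\mathcal H$ and a nondecreasing sequence of numbers $\rho_k>0$ with a finite limit $\rho$. Let

$$F_\rho(\bar x)=\min\Big\{F(x)+\frac\rho2|x-\bar x|^2\Big\},$$

and let $p(\bar x)$ be the minimizer.

**Algorithm 2.1.**

**Step 0:** Choose $z_f^0$ and $g_f^0\in\partial f(z_f^0)$. Set $\tilde f^1=f(z_f^0)+\langle g_f^0,\cdot-z_f^0\rangle$ and $k=1$.

**Step 1:** Find the minimizer $z_h^k$ and the minimum value $\eta_k$ of $h+\tilde f^k+\frac{\rho_k}2|\cdot-\bar x|^2$. Set

$$g_h^k=-g_f^{k-1}-\rho_k(z_h^k-\bar x),\qquad \tilde h^k=h(z_h^k)+\langle g_h^k,\cdot-z_h^k\rangle .$$

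**Step 2:** Find the minimizer $z_f^k$ and the minimum value $\eta_{k+1/2}$ of $\tilde h^k+f+\frac{\rho_{k+1}}2|\cdot-\bar x|^2$. Set

$$g_f^k=-g_h^k-\rho_{k+1}(z_f^k-\bar x),\qquad \tilde f^{k+1}=f(z_f^k)+\langle g_f^k,\cdot-z_f^k\rangle .$$

**Step 3:** Replace $k$ by $k+1$ and return to Step 1.

**Remark 2.2.** One evaluation of the proximal mapping of $f$ supplies the data for Step 0. The optimality conditions give $g_h^k\in\partial h(z_h^k)$ and $g_f^k\in\partial f(z_f^k)$, so $\tilde h^k\le h$ and $\tilde f^k\le f$. Comparing values and gradients at $z_h^k$ and at $z_f^k$, we obtain

$$\tilde h^k+\tilde f^k+\frac{\rho_k}2|\cdot-\bar x|^2=\eta_k+\frac{\rho_k}2|\cdot-z_h^k|^2,\tag{2.1}$$

$$\tilde h^k+\tilde f^{k+1}+\frac{\rho_{k+1}}2|\cdot-\bar x|^2=\eta_{k+1/2}+\frac{\rho_{k+1}}2|\cdot-z_f^k|^2.\tag{2.2}$$

We write $\tilde F^k=h+\tilde f^k$.

**Lemma 2.3.** *For every $k$:*

(i) $\eta_{k+1/2}\ge\eta_k+\frac{\rho_k}2|z_f^k-z_h^k|^2$;

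(ii) $\eta_{k+1}\ge\eta_{k+1/2}+\frac{\rho_{k+1}}2|z_h^{k+1}-z_f^k|^2$;

(iii) $F_\rho(\bar x)\ge\eta_k+\frac{\rho_k}2|p(\bar x)-z_h^k|^2$.

*Proof.* Evaluate (2.1) at $z_f^k$, (2.2) at $z_h^{k+1}$, and (2.1) at $p(\bar x)$. Then use Remark 2.2 and $\rho_k\le\rho_{k+1}\le\rho$. □

For constant $\rho_k$, Algorithm 2.1 is a form of Dykstra's algorithm, and the convergence of its iterates is known [BaC08]. We adapt the argument of Boyle and Dykstra [BoD86], since we also need varying coefficients and information about function values.

**Theorem 2.4.** *Let $p=p(\bar x)$. Then:*

(i) $\eta_k\uparrow F_\rho(\bar x)$;

(ii) $|z_h^k-p|\to0$ *and* $\tilde F^k(z_h^k)\to F(p)$;

(iii) $\liminf_k h(z_h^k)=h(p)$.

*Proof.* By Lemma 2.3, the sequence $\{\eta_k\}$ converges, $\{z_h^k\}$ and $\{z_f^k\}$ are bounded, and the numbers

$$a_k=|z_f^k-z_h^k|+|z_h^{k+1}-z_f^k|$$

are square summable. Hence $\liminf\sqrt k\,a_k=0$. Moreover,

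$$g_f^k-g_f^{k-1}=\rho_k(z_h^k-z_f^k)-(\rho_{k+1}-\rho_k)(z_f^k-\bar x),$$

so summation and the Cauchy–Schwarz inequality give $|g_f^k|=O(\sqrt k)$.

Thus there is a subsequence along which $|g_f^k|a_k\to0$, and along which $z_h^{k+1}$ and $z_f^k$ converge weakly to a common point $z$. We have

$$\eta_{k+1}=h(z_h^{k+1})+f(z_f^k)+\langle g_f^k,z_h^{k+1}-z_f^k\rangle+\frac{\rho_{k+1}}2|z_h^{k+1}-\bar x|^2.\tag{2.3}$$

Weak lower semicontinuity yields $\lim\eta_k\ge F(z)+\frac\rho2|z-\bar x|^2\ge F_\rho(\bar x)$. Together with Lemma 2.3(iii), this proves (i) and $z_h^k\to p$. The rest of (ii) follows from $\tilde F^k(z_h^k)=\eta_k-\frac{\rho_k}2|z_h^k-\bar x|^2$.

Along the same subsequence, (2.3) now gives $h(z_h^{k+1})+f(z_f^k)\to h(p)+f(p)$. Since both functions are lower semicontinuous, (iii) follows. □

## 3 The alternating linearization method with trial points

The following algorithm separates the point that is tested for descent from the solution of the first subproblem.

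**Algorithm 3.1.**

**Step 0:** Choose $x^1\in\operatorname{dom}F$, and choose $z_f^0,g_f^0,\tilde f^1$ as in Algorithm 2.1. Fix $\rho_1\ge\rho_{\min}>0$, $\kappa>1$, $\beta_0>0$, $\beta_1\in(0,1)$ and $\mu>0$. Set $k=1$.

**Step 1:** Carry out Step 1 of Algorithm 2.1 with $\bar x=x^k$. Set

$$v_k=\tilde F^k(z_h^k)-F(x^k),\qquad \delta_k=f(z_h^k)-\tilde f^k(z_h^k).$$

**Step 2:** Choose a trial point $y^k$, and let $T_k=F(y^k)+\mu|y^k-z_h^k|$. If

$$T_k\le F(x^k)+\beta_1v_k,\tag{3.1}$$

make a *descent step* $x^{k+1}=y^k$. Otherwise make a *null step* $x^{k+1}=x^k$.

**Step 3:** After a descent step, choose $\rho_{k+1}\in[\max\{\rho_{\min},\rho_k/\kappa\},\rho_k]$. After a null step, choose any $\rho_{k+1}\ge\rho_k$ if

$$\delta_k|z_h^k-x^k|\ge\beta_0|v_k|,\tag{3.2}$$

and set $\rho_{k+1}=\rho_k$ if not.

**Step 4:** Carry out Step 2 of Algorithm 2.1 with $\bar x=x^{k+1}$.

**Step 5:** Replace $k$ by $k+1$ and return to Step 1.

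Let $M$ be the closed affine hull of $\operatorname{dom}F$, let $\Pi$ be the orthogonal projection onto $M$, and let $\operatorname{ri}\operatorname{dom}F$ be the interior of $\operatorname{dom}F$ relative to $M$. This interior is nonempty in finite dimensions. The restriction of $F$ to $M$ is continuous on it [BaC17, Cor. 8.39].

Let $1/\tau_k$ be the largest power of 2 that divides $2k$. Each value $\tau=2^{-m}$, $m\ge1$, then occurs once in any $1/\tau$ consecutive iterations.

We analyze the algorithm under either of two conditions.

**(A)** The trial point is $y^k=z_h^k$. We have $\operatorname{dom}h\subset\operatorname{dom}f$, and the restriction of $f$ to $\operatorname{dom}h$ is continuous. If $\dim\mathcal H=\infty$, then $\{\rho_k\}$ is bounded.

**(B)** A point $c\in\operatorname{ri}\operatorname{dom}F$ is given, and $\{\rho_k\}$ is bounded. The trial point is whichever of

$$z_h^k\qquad\text{and}\qquad(1-\tau_k)\Pi z_h^k+\tau_kc$$

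gives the smaller $T_k$, with ties broken arbitrarily.

**Remark 3.2.** With $y^k=z_h^k$ we recover Algorithm 3.1 of [KRR95]. In $\mathbb R^n$ the continuity in (A) is automatic if some polyhedron lies between $\operatorname{dom}h$ and $\operatorname{dom}f$, because a closed convex function is continuous on every polyhedral subset of its domain [Roc70, Thms 10.2 and 20.5].

In (B) the projection is superfluous when $\operatorname{dom}h\subset M$. This holds if $\operatorname{dom}h\subset\operatorname{dom}f$, and also if $\operatorname{dom}h$ meets the interior of $\operatorname{dom}f$.

Continuity cannot be deleted from (A).

**Example 3.3.** On $\mathbb R^2$ let $f$ be the support function of $K=\{(a,b):b\le-a^2/4\}$. Thus $f(u,t)=u^2/t$ for $t>0$, and $f(0)=0$. Let $h(u,t)=3t$ on $Q=\{t\ge u^2\}$, and $h=+\infty$ elsewhere. Then $\operatorname{dom}h\subset\operatorname{dom}f$ and $\min F=0$. Take $y^k=z_h^k$, $\rho_k\equiv1$, $x^1=(0,\frac14)$, $z_f^0=0$ and $g_f^0=(-1,-2)$.

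During null steps, $z_h^k$ is the projection onto $Q$ of $w^k=x^1-(0,3)-g_f^{k-1}$, and $g_f^k$ is the projection onto $K$ of $g_f^{k-1}+z_h^k$. We have $w^1=(1,-\frac34)$. Whenever $w_1^k>0>w_2^k$, we get $z_h^k=(u_k,u_k^2)$ with $0<u_k<w_1^k$. Then $F(z_h^k)>1>F(x^1)$, so the step is null.

By induction, $\sum_{i\le k}u_i<1$, the point $g_f^0+\sum_{i\le k}z_h^i$ lies in $[-1,0]\times[-2,-1]\subset K$, and $w^{k+1}=w^k-z_h^k$ has the same signs as $w^k$. The center therefore stays at the nonoptimal point $x^1$.

## 4 Convergence

Throughout this section we assume (A) or (B). We follow the stages of [KRR95, §4], but we cannot use boundedness of the subgradients.

Introduce the affine minorant $\ell^k=\tilde h^k+\tilde f^k$ of $F$, and its slope, error and gap:

$$s^k=g_h^k+g_f^{k-1}=\rho_k(x^k-z_h^k),\qquad\alpha_k=F(x^k)-\ell^k(x^k)\ge0,\qquad e_k=F(x^k)-\eta_k .$$

By direct calculation,

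$$e_k=\alpha_k+\frac{|s^k|^2}{2\rho_k},\qquad -v_k=\alpha_k+\frac{|s^k|^2}{\rho_k},\tag{4.1}$$

$$F(x)\ge\ell^k(x)=F(x^k)-\alpha_k+\langle s^k,x-x^k\rangle\quad\text{for all }x.\tag{4.2}$$

Similarly, let $\ell^{k+1/2}=\tilde h^k+\tilde f^{k+1}$, $s^{k+1/2}=g_h^k+g_f^k$ and $e_{k+1/2}=F(x^{k+1})-\eta_{k+1/2}$. The first identity in (4.1) and relation (4.2) also hold for these quantities, with center $x^{k+1}$ and coefficient $\rho_{k+1}$.

Since $v_k\le0$, the values $F(x^k)$ decrease to a limit $F_\infty\ge-\infty$. Let $\mathcal K$ be the set of descent iterations, and let $S=\{x:F(x)\le F_\infty\}$.

**Lemma 4.1.** *We always have $e_{k+1}\le e_{k+1/2}$. At a null step $e_{k+1/2}\le e_k$, and at a descent step*

$$e_{k+1/2}\le(1+\kappa/2)|v_k|+|s^k|\,|y^k-z_h^k|.$$

*Proof.* The first two claims follow as in Lemma 2.3. At a descent step, $f\ge\tilde f^k$ gives

$$\eta_{k+1/2}\ge\ell^k(y^k)-\frac{|s^k|^2}{2\rho_{k+1}}\ge F(x^k)+v_k-|s^k|\,|y^k-z_h^k|-\frac\kappa2|v_k|.$$

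Here we used $\ell^k(z_h^k)=F(x^k)+v_k$ and (4.1). Finally, $F(x^{k+1})\le F(x^k)$. □

We first treat a final series of null steps.

**Lemma 4.2.** *If $\mathcal K$ is finite and $\{\rho_k\}$ is bounded, then $e_k\to0$ and $e_{k+1/2}\to0$.*

*Proof.* Eventually the method is Algorithm 2.1 with a fixed center $\bar x$. Let $p=p(\bar x)$. By Theorem 2.4, $z_h^k\to p$ and $v_k\to F(p)-F(\bar x)$. We claim that

$$\liminf_k T_k\le F(p).\tag{4.3}$$

Under (A) we have $f(z_h^k)\to f(p)$, so (4.3) follows from Theorem 2.4(iii).

Under (B), fix $\tau=2^{-m}$ and consider the iterations with $\tau_k=\tau$. The points $(1-\tau)\Pi z_h^k+\tau c$ lie in $M$ and converge to $(1-\tau)p+\tau c\in\operatorname{ri}\operatorname{dom}F$. By continuity and convexity,

$$\liminf_kT_k\le(1-\tau)F(p)+\tau F(c)+\mu\tau|c-p|.$$

Letting $m\to\infty$ gives (4.3).

Since (3.1) fails for all large $k$, we obtain $F(p)-F(\bar x)\ge\beta_1[F(p)-F(\bar x)]$. Hence $F(p)\ge F(\bar x)$, which forces $p=\bar x$. Thus $\eta_k\uparrow F(\bar x)$, and Lemma 4.1 completes the proof. □

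**Lemma 4.3.** *If $F_\infty>-\infty$, then*

$$\sum_{k\in\mathcal K}\big(|v_k|+|y^k-z_h^k|\big)<\infty.\tag{4.4}$$

*If in addition $\mathcal K$ is infinite, then $e_k\to0$ and $e_{k+1/2}\to0$.*

*Proof.* Summing (3.1) over $\mathcal K$ gives (4.4). The product $|s^k|\,|y^k-z_h^k|$ vanishes under (A). Under (B) it tends to zero on $\mathcal K$, because $|s^k|^2\le\rho_k|v_k|$. By Lemma 4.1, $e_{k+1/2}\to0$ on $\mathcal K$, and the gaps do not increase between descent steps. □

**Lemma 4.4.** *If $S\ne\emptyset$, then $\{x^k\}$ converges weakly to a point of $S$.*

*Proof.* Let $\tilde x\in S$ and $k\in\mathcal K$. Evaluating (2.1) at $\tilde x$, and using $\ell^k(\tilde x)\le F(x^k)$ and $e_k\le|v_k|$, we get

$$|z_h^k-\tilde x|^2\le|x^k-\tilde x|^2+2|v_k|/\rho_{\min}.$$

Therefore $d_k=(1+|x^k-\tilde x|^2)^{1/2}$ satisfies

$$d_{k+1}\le d_k+|v_k|/\rho_{\min}+|y^k-z_h^k|.$$

By (4.4), $\{|x^k-\tilde x|\}$ converges for every $\tilde x\in S$. Every weak accumulation point of $\{x^k\}$ lies in $S$, by weak lower semicontinuity. These two properties imply weak convergence to a point of $S$ (Opial's lemma [BaC17, Lemma 2.47]). □

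To deal with unbounded $\{\rho_k\}$, we note that the part of $g_f^{k-1}$ parallel to $\operatorname{dom}h$ remains under control.

**Lemma 4.5.** *Suppose that (A) holds, $\mathcal H=\mathbb R^n$ and $S\ne\emptyset$. There is a constant $C$ such that*

$$|\langle g_f^{k-1},a-b\rangle|\le C(1+|s^k|)\,|a-b|\qquad\text{for all }a,b\in\operatorname{dom}h\text{ and all }k.$$

*Proof.* Here $\operatorname{dom}h=\operatorname{dom}F$. Choose $c\in\operatorname{ri}\operatorname{dom}h$ and $r>0$ such that $f$ is bounded by some $\bar f$ on $\{x\in M:|x-c|\le r\}$. For every unit vector $u$ parallel to $M$,

$$r\langle g_f^{k-1},u\rangle=\tilde f^k(c+ru)-\tilde f^k(c)\le\bar f+h(c)-\ell^k(c).$$

The sequences $\{x^k\}$, $\{F(x^k)\}$ and $\{\alpha_k\}$ are bounded, by Lemmas 4.1, 4.3 and 4.4. So the claim follows from (4.2). □

**Lemma 4.6.** *If $S\ne\emptyset$, then $F_\infty=\inf F$.*

*Proof.* Since $\{x^k\}$ is bounded, by (4.2) it suffices to find a subsequence on which $\alpha_k\to0$ and $s^k\to0$.

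*Case 1: $\{\rho_k\}$ is bounded.* Lemmas 4.2 and 4.3 give $e_k\to0$, and we apply (4.1).

*Case 2: $\{\rho_k\}$ is unbounded.* Then (A) holds and $\mathcal H$ is finite-dimensional. Let $t_k=|z_h^k-x^k|$, so that $\rho_kt_k^2\le2e_k$. If $\mathcal K$ is infinite, then $e_k\to0$. If it is finite, then $\{e_k\}$ is bounded and $\rho_k\to\infty$. In either case $t_k\to0$.

By Lemma 4.4, $x^k$ and $z_h^k$ converge to the same point of $\operatorname{dom}h$, so $f(z_h^k)-f(x^k)\to0$. Write

$$\delta_k=[f(z_h^k)-f(x^k)]+[f(x^k)-\tilde f^k(x^k)]-\langle g_f^{k-1},z_h^k-x^k\rangle.$$

The second bracket is at most $\alpha_k\le|v_k|$. Also $|s^k|t_k\le|v_k|$, by (4.1). Lemma 4.5 therefore gives $\delta_k\le o(1)+(C+1)|v_k|$.

The coefficient is increased at infinitely many null steps. At each of them (3.2) holds, so

$$\beta_0|v_k|\le\big[o(1)+(C+1)|v_k|\big]t_k .$$

Here $t_k>0$, since otherwise $v_k=0$ and (3.1) would hold. As $t_k\to0$, we get $|v_k|/t_k\to0$ along these steps. Hence $\alpha_k\le|v_k|\to0$ and $|s^k|\le|v_k|/t_k\to0$ along them. □

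We can now state the main result. As usual, $\partial_\epsilon$ denotes the $\epsilon$-subdifferential.

**Theorem 4.7.** *Let $h$ and $f$ be closed proper convex functions, and let Algorithm 3.1 be run under (A) or (B). Then:*

(i) $F(x^k)\downarrow\inf F$.

(ii) *If $\operatorname{Arg\,min}F\neq\emptyset$, then $\{x^k\}$ converges weakly to a minimizer $\hat x$.*

(iii) *If $\operatorname{Arg\,min}F=\emptyset$, then $|x^k|\to\infty$.*

(iv) *Suppose that $\operatorname{Arg\,min}F\ne\emptyset$ and $\{\rho_k\}$ is bounded. Then $g_h^k+g_f^{k-1}\to0$, $g_h^k+g_f^k\to0$, and there are $\epsilon_k\to0$ with*

$$g_f^k\in\partial_{\epsilon_k}f(\hat x),\qquad g_h^k\in\partial_{\epsilon_k}h(\hat x).$$

*Every weak accumulation point of $\{g_f^k\}$ satisfies (1.3). In particular, $|g_f^k|\to\infty$ if there is no multiplier.*

(v) *If, in the situation of* (iv), *the cone generated by $\operatorname{dom}f-\operatorname{dom}h$ is a closed subspace, then $\{g_f^k\}$ and $\{g_h^k\}$ are bounded.*

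*Proof.* If $S\ne\emptyset$, then $S=\operatorname{Arg\,min}F$ by Lemma 4.6, and Lemma 4.4 gives convergence. If $S=\emptyset$, then $F(x)>F_\infty$ for all $x$, so $F_\infty=\inf F$ and there is no minimizer. In that case $\{x^k\}$ has no weak accumulation point, so $|x^k|\to\infty$. This proves (i)–(iii).

In the situation of (iv), Lemmas 4.2 and 4.3 give $e_k\to0$ and $e_{k+1/2}\to0$. By (4.1) and (4.2), $s^k\to0$, $s^{k+1/2}\to0$, and $\ell^{k+1/2}(x)\to\min F$ for every $x$. Put

$$\epsilon_k=F(\hat x)-\ell^{k+1/2}(\hat x)=[h(\hat x)-\tilde h^k(\hat x)]+[f(\hat x)-\tilde f^{k+1}(\hat x)].$$

Both brackets are nonnegative and $\epsilon_k\to0$, which gives the two inclusions. Passing to weak limits in the $\epsilon_k$-subgradient inequalities gives (1.3).

For (v), call the subspace $L$. If $a\in\operatorname{dom}f$ and $b\in\operatorname{dom}h$, then

$$\langle g_f^k,a-b\rangle\le f(a)+h(b)-\ell^{k+1/2}(b).$$

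Thus $\{\langle g_f^k,u\rangle\}$ is bounded for each $u\in L$. By the uniform boundedness principle, the projections of $g_f^k$ onto $L$ are bounded. The component orthogonal to $L$ is constant, because

$$g_f^k-g_f^{k-1}=s^{k+1/2}-s^k=\rho_{k+1}(x^{k+1}-z_f^k)-\rho_k(x^k-z_h^k)\in L.\tag{4.5}$$

So $\{g_f^k\}$ is bounded, and by (iv) so is $\{g_h^k\}$. □

**Remark 4.8.** If $f$ is finite on $\mathbb R^n$ and $y^k=z_h^k$, then (A) holds and $L=\mathbb R^n$. We recover all assertions of [KRR95, Thm 4.8].

## 5 Rate of convergence for semialgebraic problems

In this section we assume (A) or (B), $\mathcal H=\mathbb R^n$, $\rho_k\equiv\rho$ and $\operatorname{Arg\,min}F\ne\emptyset$. We also assume that $h$ and $f$ have semialgebraic epigraphs.

We use two standard facts [BCR98, Ch. 2]. Suprema and infima of semialgebraic families are semialgebraic. A real semialgebraic function of $t>0$ is $O(t^{-b})$ as $t\downarrow0$ for some $b>0$, and if it tends to zero it is $O(t^b)$ for some $b>0$.

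Choose $R>0$ so that the compact set $X=\{x:|x-\hat x|\le R,\ F(x)\le F(x^1)\}$ contains all centers. The mapping $p(\cdot)$ is nonexpansive, fixes $\hat x$ and does not increase $F$, so $p(X)\subset X$. Define

$$\gamma_k=F_\rho(x^k)-\eta_k,\qquad q_x(g)=\inf_{z,y}\Big\{h(z)+f(y)+\langle g,z-y\rangle+\frac\rho2|z-x|^2\Big\}.$$

Then $q_{x^k}(g_f^{k-1})=\eta_k$, and $\gamma_k$ does not increase at null steps.

**Lemma 5.1.** *At a null step with center $x$, for every $g$,*

$$|g_f^k-g|^2\le|g_f^{k-1}-g|^2-2\rho\,[q_x(g)-\eta_{k+1}].$$

*Proof.* Put $r=z_h^k-z_f^k$ and $b=h(z_h^k)+f(z_f^k)+\frac\rho2|z_h^k-x|^2$. The definitions give

$$g_f^k=g_f^{k-1}+\rho r,\qquad q_x(g)\le b+\langle g,r\rangle,\qquad\eta_{k+1/2}=b+\langle g_f^{k-1},r\rangle+\frac\rho2|r|^2.$$

Expand $|g_f^k-g|^2$ and use $\eta_{k+1/2}\le\eta_{k+1}$. □

**Lemma 5.2.** *There is $N$ such that the following holds for all small $\epsilon>0$. If $F(x^k)\ge\min F+\epsilon$, then $|v_k|\ge\epsilon^2/(2\rho R^2)$. If also $\gamma_k\le\epsilon^N$, then a descent step occurs within $\epsilon^{-3}$ iterations.*

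*Proof.* We have $|v_k|\ge F(x^k)-F_\rho(x^k)$. The first claim follows by testing the point $x^k+\lambda(\hat x-x^k)$, with $\lambda=\epsilon/(\rho R^2)$, in the definition of $F_\rho(x^k)$.

Test (3.1) reads $T_k-\tilde F^k(z_h^k)\le(1-\beta_1)|v_k|$. So it suffices to make its left side $O(\epsilon^3)$, with a constant independent of $k$. Let $p=p(x^k)$. By (2.1),

$$F(p)-\ell^k(p)+\frac\rho2|p-z_h^k|^2=\gamma_k.\tag{5.1}$$

Recall that $\{s^k\}$ is bounded.

Under (A), let

$$m(t)=\sup\{f(z)-f(x):x\in X,\ z\in\operatorname{dom}h,\ |z-x|\le t\}.$$

By continuity and compactness, $m(t)\to0$ as $t\downarrow0$. Hence $m(t)=O(t^b)$ for some $b>0$. By (5.1) and Lemma 4.5,

$$T_k-\tilde F^k(z_h^k)=[f(z_h^k)-f(p)]+[f(p)-\tilde f^k(p)]+\langle g_f^{k-1},p-z_h^k\rangle\le O\big(\gamma_k^{b/2}+\gamma_k^{1/2}\big).$$

This is $O(\epsilon^3)$ if $N$ is large.

Under (B), take $N=8$ and a power of two $\tau\in[\epsilon^3,2\epsilon^3]$. Unless a descent step comes earlier, within $\epsilon^{-3}$ iterations we reach an index, again called $k$, with $\tau_k=\tau$. By (5.1), $|z_h^k-p|=O(\epsilon^4)$ and $F(p)-\tilde F^k(z_h^k)=O(\epsilon^4)$. The second candidate in (B) equals $(1-\tau)p+\tau c'$, where

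$$c'=c+\frac{1-\tau}\tau(\Pi z_h^k-p)\in M,\qquad|c'-c|=O(\epsilon).$$

Since $F$ is bounded on a neighborhood of $c$ in $M$, convexity gives $T_k\le F(p)+O(\tau)$, as required. □

**Theorem 5.3.** *Under the assumptions of this section there are $C,a>0$ such that $F(x^k)-\min F\le Ck^{-a}$ for all $k$.*

*Proof.* For $\gamma>0$ put

$$\Lambda(\gamma)=1+\sup_{x\in X}\inf\{|g|:q_x(g)>F_\rho(x)-\gamma/2\}.$$

For each $x$, Theorem 2.4(i) supplies an admissible $g$. The same $g$ is admissible for nearby points, since $q_x(g)$ and $F_\rho(x)$ are continuous in $x$. By compactness, $\Lambda(\gamma)$ is finite. Being semialgebraic, it is bounded by a power of $1/\gamma$ for small $\gamma$.

Fix a small $\epsilon$, and let $\gamma=\epsilon^N$. Divide the iterations with $F(x^k)\ge\min F+\epsilon$ into runs, each consisting of null steps followed by one descent step. By Lemma 5.2 and (3.1), there are $O(\epsilon^{-2})$ runs.

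Consider a run with center $x$, and let $G$ be the norm of the subgradient of $f$ with which it starts. Choose $g$ with $|g|\le\Lambda(\gamma)$ and $q_x(g)>F_\rho(x)-\gamma/2$. The null steps with $\gamma_{k+1}>\gamma$ form an initial segment of the run. By Lemma 5.1, each of them reduces $|g_f^k-g|^2$ by at least $\rho\gamma$. So there are at most $(G+\Lambda(\gamma))^2/(\rho\gamma)$ of them, and after them $|g_f^k|\le G+2\Lambda(\gamma)$.

By Lemma 5.2, the rest of the run has $O(\epsilon^{-3})$ iterations. Each of these changes $g_f^k$ by a bounded amount, by (4.5).

Hence $G=O(\epsilon^{-2}\Lambda(\gamma)+\epsilon^{-5})$ in every run. The total number of iterations with $F(x^k)\ge\min F+\epsilon$ is therefore bounded by a fixed power of $1/\epsilon$, which proves the claim. □

## 6 Limits of splitting methods

Algorithm 3.1 evaluates $f$ at points that are not produced by the proximal mapping of $f$. Under (B) it also uses the affine hull $M$. We now show that neither kind of information can be dispensed with.

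A *method* is any deterministic rule that, on the basis of earlier answers, repeatedly outputs a point $x^k$ and poses a query. The outputs need not be feasible. A query names $\varphi\in\{f,h\}$ and a point $x$, and has one of three types:

- a *prox query* also names $\rho>0$, and returns the minimizer $z$ of $\varphi+\frac\rho2|\cdot-x|^2$ together with $\varphi(z)$;
- a *subgradient query* returns the set $\partial\varphi(x)$;
- a *value query* returns $\varphi(x)$.

Each subproblem in (1.2) is a prox query at a shifted point. Our argument uses a resisting oracle in the spirit of [NeY83].

Let $U\subset\mathbb R^d$ be a closed convex set on which $|u_1|\le1$. Let $\phi_1\le\phi_2\le\cdots$ be continuous convex functions on $U$ with a finite continuous limit $\phi_\infty$.

A *code* is a sequence $\sigma=(j_m,\xi_m)_{m\ge1}$, where the $j_m$ are nondecreasing positive integers and $\xi_m\in\{0,1\}$. Put

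$$j_*=\lim j_m\le\infty,\qquad\theta_m=\sum_{i\le m}\xi_i4^{-i},\qquad\theta=\lim\theta_m.$$

For $(u,t)\in U\times\mathbb R$ define

$$f_\sigma(u,t)=\sup_m\Big\{\phi_{j_m}(u)-m(t-\theta_mu_1)-\frac1m\Big\},\qquad h_\sigma(u,t)=\sup_m\Big\{m(t-\theta_mu_1)-\frac1m\Big\}.$$

Let both functions equal $+\infty$ for $u\notin U$. They are closed and convex. Let $E_\sigma=\{(u,\theta u_1):u\in U\}$.

**Lemma 6.1.** *For every code $\sigma$:*

(i) *The domains of $f_\sigma$ and $h_\sigma$ intersect in $E_\sigma$. On this set $f_\sigma=\phi_{j_*}(u)$ and $h_\sigma=0$.*

(ii) *Both functions have empty subdifferentials on $E_\sigma$.*

(iii) *Consider a prox query, or any query at a point outside $E_\sigma$. Its answer is the same for all codes that share a sufficiently long initial segment with $\sigma$.*

*Proof.* Put $w=t-\theta u_1$. Since $m|\theta-\theta_m|\le1/(2m)$, the $m$th term in $f_\sigma$ equals

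$$\phi_{j_m}(u)-mw-b_m,\qquad\text{where }\ \frac1{2m}\le b_m\le\frac3{2m}.\tag{6.1}$$

So on $U\times\mathbb R$ the function $f_\sigma$ is infinite for $w<0$, equals $\phi_{j_*}(u)$ for $w=0$, and is finite for $w>0$. The terms of $h_\sigma$ have the same form, with $0$ in place of $\phi_{j_m}$ and $-w$ in place of $w$. This proves (i), and it suffices to prove the rest for $f_\sigma$.

Fix $N$ and let $0<w\le1/(2N^2)$. Every term (6.1) is at most $\phi_{j_*}(u)-Nw$. For $m\ge N$ this is clear, and for $m<N$ it follows from $b_m\ge1/(2N)$. Thus at points of $E_\sigma$ the derivative of $f_\sigma$ in the direction of increasing $t$ is $-\infty$, which proves (ii).

Let $z\notin E_\sigma$. We claim that $f_{\sigma'}=f_\sigma$ on a neighborhood of $z$, for all $\sigma'$ sharing a long enough initial segment with $\sigma$. This is trivial if $z\notin U\times\mathbb R$. Otherwise $w(z)\ne0$. On a small bounded neighborhood of $z$, the value of $w$ computed for any such $\sigma'$ has the sign of $w(z)$ and modulus at least $|w(z)|/2$. If the sign is negative, all these functions are infinite there. If it is positive, (6.1) shows that the terms with large $m$ lie below the first term, uniformly in $\sigma'$. The claim follows.

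By (ii), the point returned by a prox query lies outside $E_\sigma$. Since a local minimizer of a convex function is global, the claim gives (iii). □

**Theorem 6.2.**

(i) *Let $h$ be the indicator of $[-1,1]\times\{0\}\subset\mathbb R^2$. For every method using only prox and subgradient queries, there is a closed proper convex $f$, finite and continuous on $\operatorname{dom}h$, for which the outputs do not converge to a minimizer of $F$.*

(ii) *Let $h$ be the indicator of $[-1,1]\times\mathbb R_+\times\{0\}\subset\mathbb R^3$. For every such method there is such an $f$ for which $\operatorname{Arg\,min}F\ne\emptyset$, but the distance from $x^k$ to $\operatorname{Arg\,min}F$ does not tend to zero.*

(iii) *For every method using queries of all three types, there are closed proper convex functions $f,h$ on $\mathbb R^2$ such that $\operatorname{dom}F$ is a compact segment with midpoint $0$, and the outputs do not converge to a minimizer of $F$.*

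*Proof.* In (i) and (iii) take $U=[-1,1]$ and

$$\phi_j(u)=\max\{-u,\ 3^{-j}(|u-a_j|-a_j)\},$$

where $a_j=2/3$ for odd $j$ and $a_j=1$ for even $j$. On $[-1,0]$ we have $\phi_j(u)=-u$. On $[0,1]$ we have $-3^{-j}u\le\phi_j(u)\le-3^{-j-1}u$. So the $\phi_j$ increase to $\max\{-u,0\}$, they all vanish at $0$, and $a_j$ is the unique minimizer of $\phi_j$.

In (ii) take $U=[-1,1]\times\mathbb R_+$ and

$$\phi_j(u)=\max\{|u_1|-u_2/j,\ |u_1-1|-2\}.$$

These functions increase to $\phi_\infty(u)=|u_1|$. Each $\phi_j$ has minimizers, and all of them have first coordinate $a_j:=1$.

In (i) and (ii) we use the given $h$ and the functions $f_\sigma$ with $\xi\equiv0$. In (iii) we use all pairs $(f_\sigma,h_\sigma)$. By Lemma 6.1(i), these instances have the properties required in the statements.

Call a query *stable* for $\sigma$ if its answer is the same for all codes in use that share a sufficiently long initial segment with $\sigma$. By Lemma 6.1, every permitted query in (i) and (ii) is stable. In (iii), a query can be unstable only if it is a value or subgradient query at a point of $E_\sigma\setminus\{0\}$. Call such a query a *hit*.

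For a fixed sequence $(j_m)$, only countably many $\xi$ lead the method to a hit. Indeed, suppose that the first hit for $\xi$ is the $k$th query. The earlier queries are stable, so all $\xi'$ sharing a suitable initial segment with $\xi$ lead to the same $k$th query. That query is a hit for only one value of $\theta$, and hence for only one $\xi'$. Thus $\xi$ is determined by $k$ and a finite segment, and there are countably many such pairs.

Now suppose that the method succeeds on every instance in use. We construct a code in stages $j=1,2,\ldots$, starting from the empty segment.

At stage $j$, extend the segment fixed so far to a code $\sigma^j$ with $j_m=j$ in all new positions. In case (iii), choose the new digits $\xi_m$ so that no hit occurs; this is possible because there are uncountably many choices. On this instance the method produces an output $x^{k_j}$, with $k_j\ge j$, whose first coordinate is within $1/10$ of $a_j$. The finitely many preceding queries are stable. Fix a strictly longer initial segment of $\sigma^j$ that determines all their answers.

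The fixed segments define a code with $j_*=\infty$, on which the method produces all the outputs $x^{k_j}$. In (i) and (iii) their first coordinates lie alternately within $1/10$ of $2/3$ and of $1$, so the outputs do not converge. In (ii) their first coordinates are at least $9/10$, whereas every minimizer has first coordinate $0$. In each case we have a contradiction. □

**Remark 6.3.** By Theorem 4.7, the original algorithm of [KRR95] solves every instance in parts (i) and (ii). In those instances the affine hull is known and only value queries are missing. In part (iii), value queries and the relative interior point $c=0$ are available, and only the affine hull is missing.
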